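# The Exact Exponent of the Gain from Non-Gaussian Privacy Masks in Scalar Cloud-Based Control near the Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar linear plant with a nonzero pole and Gaussian process noise, controlled by a cloud through an uplink and a downlink privacy mask. The objective is the mutual information between the state trajectory and the cloud's record, plus $\lambda$ times a quadratic cost. The masks may be nonlinear, randomized and have memory, but they share no secret and no private link. For large $\lambda$, we identify the best linear-Gaussian design. We then prove that the best unrestricted design beats it by $2^{-(1+o(1))/d}$ nats per step, uniformly over horizons $T\ge2$, where $d$ is an explicit multiple of $1/\lambda$. Gaussian masks are therefore optimal to every order in $1/\lambda$, although they are not exactly optimal. A periodic ripple on the uplink noise density attains the exponent.

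## I. Introduction

A client that hands its feedback controller to a cloud exposes its state in two ways. Its reports describe the state, and the commands it receives shape the state. Pedram, Tanaka and Hale [1] measured both effects by a mutual information, which is the sum of an uplink and a downlink directed information [2]. They computed it for a scalar plant with white Gaussian noise on each link, and they optimized the two variances. This leaves open how much the client could gain from masks of any other kind.

If only the uplink term is counted, linear-Gaussian masks are exactly optimal [3], and the scalar trade-off is explicit [4], [5]. To our knowledge, this is also the best available lower bound on the bidirectional loss, although it discards the downlink term. For the bidirectional loss, Hayati, van de Wouw and Murguia [6] extended [1] to multivariable plants and linear transformations, and obtained suboptimal Gaussian designs from a convex program. Weng and Nekouei [7] gave Bellman equations and a numerical method for stochastic quantizers that protect an exogenous private input. Neither work bounds the advantage of general masks over Gaussian ones.

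We determine this advantage when the control cost is heavily weighted. The relevant small parameter $d$, defined in (3), is to first order the variance of the mask noise at the plant input divided by the variance of the process noise. For a scalar plant with a nonzero pole, and masks with no shared secret or private link, we prove the following.

- **(A)** For any weight on the cost, every linear-Gaussian design whose uplink noise reaches the state can be strictly improved. As $d\to0$, the best such design can be improved by at least a constant times $d^3\,2^{-1/d}$ nats per step.
- **(B)** As $d\to0$, no choice of masks and cloud algorithm improves on the best linear-Gaussian design by more than $2^{-(1-o(1))/d}$ nats per step.

The uplink-only bound misses the optimum by about $d/2$ per step. The bound in (B) has an exponentially small error, and (A) shows that its exponent cannot be improved.

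Nonlinear strategies have been known to beat linear ones in Gaussian control problems since Witsenhausen's example [8]. Abbe and Zheng [9] introduced Hermite perturbations to disprove Gaussian optimality in networks, and Liu [10] developed the method further. Our construction borrows this perturbative idea. It also exploits the fact that Gaussian smoothing hides fine structure with exponential accuracy, as in [11]. Most of the work lies in (B), which must cover designs that are far from Gaussian, uniformly in the horizon.

**Notation.** We write $X^t=(X_1,\dots,X_t)$ and $X=X^T$. The law $\mathcal N(0,s)$ is $\gamma_s$, and $\gamma=\gamma_1$ has density $\varphi$. Conditional divergences are averaged under the true law $P$, and
$$\mathsf D(\zeta\mid\mathcal F)=D(P_{\zeta|\mathcal F}\|\gamma).$$
The quadratic Wasserstein distance is $\mathcal W$. Logarithms are natural.

## II. Problem Formulation

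The plant is
$$X_1=W_1,\qquad X_{t+1}=aX_t+V_t+W_{t+1},\quad 1\le t\le T,\tag{1}$$
where $a\ne0$ and the $W_t$ are independent $\mathcal N(0,w)$ variables with $w>0$. The uplink mask sends $Y_t$ to the cloud. The cloud returns a command $U_t$ computed from $Y^t$, and the downlink mask turns the commands into the input $V_t$.

A *design* $P$ is any sequence of kernels
$$P(dy_t\mid x^t,y^{t-1}),\qquad P(dv_t\mid y^t,v^{t-1}),\tag{2}$$
with $Y_t$ in a standard Borel space. The second kernel combines the cloud's algorithm and the downlink mask. As in [1], the masks randomize independently and communicate only through the cloud and the plant. This restriction matters, since masks with a shared key could encrypt the whole loop. Designs are public and may depend on $T$.

A design is *Gaussian* if each kernel in (2) outputs a real linear function of its arguments plus independent centered Gaussian noise, with positive variance on the uplink. The masks of [1] are the case $Y_t=X_t+N_t$, $V_t=kY_t+M_t$, where $N_t$ and $M_t$ have variances $n$ and $m$.

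The privacy loss is $I(X;Y)$. For the masks of [1], it equals the information between the state and its Kalman estimate, which is the metric used there.

Fix $q>0$ and $r\ge0$, and let $S>0$ solve $S=q+a^2rS/(r+S)$. The optimal unmasked gain is $K=-aS/(r+S)\neq0$, and $b=a+K$ satisfies $|b|<1$. Completing squares gives
$$\mathbb E\Big[\sum_{t=1}^T(qX_t^2+rV_t^2)+SX_{T+1}^2\Big]=(T+1)Sw+(r+S)\sum_{t=1}^T\mathbb E(V_t-KX_t)^2 .$$
We charge the applied input because a general downlink mask could amplify the command. This agrees with the stage cost of [1] when $m=0$, the choice found optimal there.

Following [1], we minimize the privacy loss plus $\lambda>0$ times the cost. Drop the constant term and measure $X,V,W$ in units of $\sqrt w$, so that $W_t\sim\gamma$. The objective becomes
$$J(P)=I(X;Y)+\frac1{2d}\,\mathbb E|V-KX|^2,\qquad d=\frac1{2\lambda w(r+S)}.\tag{3}$$
Let $J^*$ be its infimum over all designs and $J_G$ its infimum over Gaussian designs.

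Constants $C$, the symbols $O(\cdot)$ and $o(\cdot)$, and the threshold for "small $d$" may depend on $(a,q,r)$. They never depend on $T$ or on the design. For matrices, $O(\cdot)$ refers to the norm
$$\|B\|_*=\sum_j\varrho^{-|j|}\max_t|B_{t,t-j}|,$$
where $\varrho\in(|b|,1)$ is fixed. This norm is submultiplicative, is invariant under transposition, and dominates the operator norm $\|B\|$. It does not increase on passing to a leading principal block or to the lower triangular part $[B]_{\rm low}$, which includes the diagonal.

## III. Main Results

### A. Computation of a reference Gaussian design

Let $L$ be the $T\times T$ delay matrix, so that $(Lx)_t=x_{t-1}$ with $x_0=0$. Put
$$E=V-KX,\quad Z=(I-bL)X,\quad H=K(I-bL)^{-1},\quad R=I+HL.$$
Every design satisfies
$$Z=W+LE,\qquad V=HZ+E=HW+RE.\tag{4}$$
For a lower triangular $F$ and a symmetric $\Gamma$, define
$$\Sigma_Z=(I+LF)(I+LF)^\top+L\Gamma L^\top,\qquad \Sigma_V=(H+RF)(H+RF)^\top+R\Gamma R^\top,$$
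and $M=L^\top\Sigma_Z^{-1}L+R^\top\Sigma_V^{-1}R$. Consider the equations
$$\Gamma=d(I+dM)^{-1},\qquad F=-d\,\big[MF+L^\top\Sigma_Z^{-1}+R^\top\Sigma_V^{-1}H\big]_{\rm low}.\tag{5}$$

**Lemma 1.** *For small $d$, iterating (5) from $(F,\Gamma)=(0,0)$ converges to a solution with*
$$F=-\tfrac dK I+O(d^2),\qquad \Gamma=\Lambda\Lambda^\top,\qquad \Lambda=\sqrt d\,(I+O(d)),$$
*where $\Lambda$ is lower triangular. With $N$ standard Gaussian and independent of $W$, the rule $E=FW+\Lambda N$ is realized by a Gaussian design $Q$ without downlink noise. Its value is*
$$\begin{aligned}J(Q)&=\frac12\log\frac{\det\Sigma_Z\det\Sigma_V}{\det\Gamma}+\frac{\operatorname{tr}(FF^\top+\Gamma)}{2d}\\&=\frac T2\log\frac{eK^2}d+\frac{(T-1)d}2\Big(1+\frac{a^2}{K^2}\Big)+O(Td^2).\end{aligned}\tag{6}$$

### B. Suboptimality of Gaussian masks

After a causal invertible linear change of $Y$, the uplink of any Gaussian design reads $Y_t=\mu_t+N_t$. Here $\mu_t$ is linear in $X^t$ and the $N_t$ are independent standard Gaussians. Let
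$$\eta_t=\operatorname{Var}\big(\mathbb E[N_t\mid X]\big)$$
be the fraction of the mask noise that is visible in the state trajectory.

**Proposition 1.** *Take any $d>0$ and any Gaussian design $P$. At each time with $\eta_t>0$, set $\omega_t^2=1+(\log2)/\eta_t$ and replace the uplink density by*
$$\varphi(y_t-\mu_t)\Big[1+\frac{\eta_t}8\Big(\cos(\omega_ty_t-\theta_t)-e^{-\omega_t^2/2}\cos(\omega_t\mu_t-\theta_t)\Big)\Big].\tag{7}$$
*For some deterministic phases $\theta_t$, the resulting design $P^\theta$ satisfies*
$$J(P^\theta)\le J(P)-\frac1{700}\sum_{t:\,\eta_t>0}\eta_t^3\,2^{-1/\eta_t}.$$

For the masks of [1], in the original units, $\eta_t=k^2n/(k^2n+m+w)$ for $t<T$. This equals $1-e^{-2I_{\rm down}}$, where $I_{\rm down}$ is the downlink information rate computed in [1]. The improvement is thus governed by the downlink flow.

### C. A lower bound for arbitrary masks

The randomness injected on the downlink is measured by
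$$v_t=\mathbb E\operatorname{Var}(V_t\mid X^t,Y^t).$$

**Proposition 2.** *For every $\beta\in(0,1)$ there are $d_\beta,c_\beta>0$, depending only on $(a,q,r,\beta)$, such that for all $d\le d_\beta$, all $T$ and all designs $P$,*
$$J(P)\ge J(Q)+\frac{c_\beta}d\sum_{t=1}^Tv_t-T\,2^{-\beta/d}.\tag{8}$$
*Moreover, $J_G=J(Q)$ for small $d$.*

In particular, a design that does at least as well as $Q$ can inject only exponentially little downlink randomness per step. In this regime, the conclusion $m=0$ of [1] therefore extends to arbitrary masks, up to an exponentially small error.

### D. Privacy-utility trade-off

The construction and the lower bound have the same exponent.

**Proposition 3.** *Fix $\beta\in(0,1)$. For all sufficiently small $d$, depending on $(a,q,r,\beta)$, and all $T\ge2$,*
$$\frac{d^3}C\,2^{-1/d}\le\frac{J_G-J^*}T\le2^{-\beta/d}.$$
*Hence, as $\lambda\to\infty$ and uniformly in $T\ge2$,*
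$$\frac{J_G-J^*}T=4^{-(1+o(1))\,\lambda w(r+S)}.$$

The first-order term already separates the optimum from the earlier bounds. The uplink-only bound [4], [5] gives the per-step value
$$\min_{s>0}\Big[\tfrac12\log^+(a^2+1/s)+\frac{K^2s}{2d}\Big].$$
The masks of [1] with $k=K$ and $m=0$ give
$$\min_{n>0}\Big[\tfrac12\log(1+\Sigma/n)+\tfrac12\log(1+K^2n)+\frac{K^2n}{2d}\Big],\qquad \Sigma=1+\frac{a^2n\Sigma}{\Sigma+n}.$$
Put $j_0=\frac12\log(eK^2/d)+a^2d/(2K^2)$. Expanding these expressions and (6) gives the following comparison.

| Quantity | Value per step for long horizons |
|---|---|
| Uplink-only lower bound | $j_0+O(d^2)$ |
| Optimum over all designs | $j_0+d/2+O(d^2)$ |
| Masks of [1] with $k=K$ | $j_0+d/2+d/(2K^2)+O(d^2)$ |

The lower bound also applies to infinite-horizon designs with finite average cost. For these, $\mathbb EX_{T+1}^2/T\to0$ along a subsequence, so the terminal cost can be ignored.

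## IV. Proofs

We use three standard facts. Symbols introduced in a proof are local to it, except that those of Section IV-C remain in force through Section IV-F.

**(F1)** Talagrand's inequality [12] states that
$$\mathcal W^2(\mu,\mathcal N(0,\Sigma))\le2\|\Sigma\|\,D(\mu\|\mathcal N(0,\Sigma)).$$
In particular, the squared mean of a law $\mu$ on $\mathbb R$ is at most $2sD(\mu\|\gamma_s)$.

**(F2)** Convolving two laws with the same law does not increase $\mathcal W$. By convexity of divergence,
$$D(\mu*\gamma_s\|\nu*\gamma_s)\le\mathcal W^2(\mu,\nu)/(2s).$$

**(F3)** Let $h_k$ be the orthonormal Hermite polynomials in $L^2(\gamma)$. Mehler's formula
$$\sum_k\rho^kh_k(x)^2=(1-\rho^2)^{-1/2}e^{\rho x^2/(1+\rho)}$$
at $\rho=1/3$ gives $h_k(x)^2\le2\cdot3^ke^{x^2/4}$. Hypercontractivity [13] gives $\|\sum a_kh_k\|_{L^3(\gamma)}^2\le\sum2^ka_k^2$.

### A. Proof of Lemma 1

The matrices $L,H,H^{-1},R$ are $O(1)$, and $H^{-1}R=(I-aL)/K$. At $(F,\Gamma)=(0,0)$ we have $\Sigma_Z=I$ and $\Sigma_V=HH^\top$, whose inverses are $O(1)$.

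By Neumann series, on a ball of small fixed radius the right sides of (5) are $O(d)$ and have Lipschitz constant $O(d)$. The iteration is therefore a contraction. Its fixed point satisfies $\Gamma=dI+O(d^2)$ and
$$F=-d\,[L^\top+(I-aL^\top)/K]_{\rm low}+O(d^2)=-\tfrac dKI+O(d^2).$$
To obtain $\Lambda=\sqrt d(I+B)$, solve $B+B^\top=\Gamma/d-I-BB^\top$ for lower triangular $B$. This is again a contraction, and it gives $B=O(d)$.

Put $\Pi=(I+FL)^{-1}\Lambda=\sqrt d(I+O(d))$. By (4), the rule $E=FW+\Lambda N$ is equivalent to
$$E=(I+FL)^{-1}FZ+\Pi N.\tag{9}$$
Thus $Y=\Pi^{-1}V$ is a causal linear function of $X$ plus $N$. This uplink, together with $V=\Pi Y$, is the design $Q$.

Under $Q$, the covariances of $Z$ and $V$ are $\Sigma_Z$ and $\Sigma_V$. The map $(W,E)\mapsto(Z,V)$ has determinant one. This proves the first line of (6).

For the second line, use $\log\det(I+B)=\operatorname{tr}B+O(T\|B\|^2)$, applying it to $\Sigma_V$ through $H^{-1}\Sigma_VH^{-\top}$. Up to $O(Td^2)$,
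$$\log\det\Sigma_Z=(T-1)d,\qquad \log\det\Sigma_V=T\log K^2+\frac{d\,((T-1)a^2-T)}{K^2},$$
$$\frac{\operatorname{tr}\Gamma}d-\log\det\Gamma=T\log\frac ed,\qquad \frac{\operatorname{tr}FF^\top}d=\frac{Td}{K^2}.$$
Half the sum of these four expressions is (6). ∎

### B. Proof of Proposition 1

Write the bracket in (7) as $1+\epsilon_tk_t(\theta_t)$, with $\epsilon_t=\eta_t/8$. When $\eta_t=0$, take the bracket to be $1$. We have $|k_t|\le2$. For every phase, $k_t$ has mean zero under $\varphi(y_t-\mu_t)dy_t$. Hence (7) is a probability density.

Draw independent uniform phases $\Theta_t$ and run $P^\Theta$. Each $k_t$ also has mean zero in its phase, so $(X,Y,V)$ has the original law $P$. Given $(X,Y,V)$, the phases are independent, with densities $1+\epsilon_tk_t$ relative to the uniform law. The expected cost is unchanged, and therefore
$$\mathbb E J(P^\Theta)-J(P)=I(X;Y\mid\Theta)-I(X;Y)=I(X;\Theta\mid Y)-I(X;\Theta).\tag{10}$$

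For densities $f,f'$ with values in $[1-2\epsilon,1+2\epsilon]$, Taylor's theorem gives
$$\frac{\|f-f'\|_2^2}{2(1+2\epsilon)}\le D(f\|f')\le\frac{\|f-f'\|_2^2}{2(1-2\epsilon)}.$$
Compare the conditional law of $\Theta$ with the product density $\prod_t(1+\epsilon_t\cos(\omega_tY_t-\theta_t))$, which depends only on $Y$. This yields
$$I(X;\Theta\mid Y)\le\sum_t\frac{\epsilon_t^2e^{-\omega_t^2}}{4(1-2\epsilon_t)}.$$

Independence of the phases gives $I(X;\Theta)\ge\sum_tI(X;\Theta_t)$. Drop the index $t$, and let $\hat N=\mathbb E[N_t\mid X]\sim\gamma_\eta$. Under $P$,
$$\mathbb E[k(\theta)\mid X]=\operatorname{Re}\Big[e^{i(\omega\mu-\theta)}\big(e^{i\omega\hat N-(1-\eta)\omega^2/2}-e^{-\omega^2/2}\big)\Big].$$
Its mean square over $X$ and an independent uniform $\theta$ is $\frac12e^{-\omega^2}(e^{\eta\omega^2}-1)$.

Since $e^{\eta\omega^2}=2e^\eta\ge2+2\eta$, each time with $\eta>0$ lowers (10) by at least
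$$\frac{\epsilon^2e^{-\omega^2}}4\Big[\frac{1+2\eta}{1+\eta/4}-\frac1{1-\eta/4}\Big]\ge\frac{\eta^3\,2^{-1/\eta}}{256e}.$$
Finally, $256e<700$, and some choice of phases does at least as well as the average. ∎

### C. Proof of Proposition 2

Fix a design $P$ with $J(P)<\infty$, so that $X$ and $V$ have finite second moments. Put $\mathcal Y_t=(Y_t,V_t)$.

*An identity.* Let $P'$ be the law obtained by keeping the kernels (2) but driving the plant with the function $\mathbb E_P[V_t\mid X^t,Y^t]$ in place of $V_t$. Under $P'$, the vectors $X$ and $V$ are independent given $Y$. Hence
$$I(X;V\mid Y)\le D(P\|P')=\tfrac12\sum_{t<T}v_t.\tag{11}$$
In particular $I(X;\mathcal Y)<\infty$. Define
$$A_t=D(P_{X^t|\mathcal Y^t}\|Q_{X^t|V^t}),\qquad A=A_T,\qquad G=D(P_X\|Q_X).$$
These are finite, because $h(X^t)\ge h(W^t)$ and the informations and second moments are finite.

Let $\imath(x,v)$ be the information density of $(X,V)$ under $Q$. Then
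$$I(X;\mathcal Y)=A-G+\mathbb E\,\imath(X,V).$$
Up to a constant, $2\imath+|E|^2/d$ equals
$$-|W|^2-(E-FW)^\top\Gamma^{-1}(E-FW)+Z^\top\Sigma_Z^{-1}Z+V^\top\Sigma_V^{-1}V+|E|^2/d.$$
Substitute (4). The part quadratic in $E$ vanishes, because $\Gamma^{-1}=I/d+M$. The cross term is
$$2E^\top\big(\Gamma^{-1}F+L^\top\Sigma_Z^{-1}+R^\top\Sigma_V^{-1}H\big)W.$$
By (5), this matrix is strictly upper triangular. Since $\mathbb E[E_tW_u]=0$ for $u>t$, the cross term has mean zero. The remaining part depends only on $W$.

Thus $\mathbb E[\imath+|E|^2/(2d)]$ is the same for every design, and so it equals $J(Q)$. We obtain
$$J(P)-J(Q)=A-G-I(X;V\mid Y).\tag{12}$$

*One-step divergences.* Under $P$, define $N=\Lambda^{-1}(E-FW)$. This vector need not be Gaussian, but (9) still holds. The pairs $(W^t,N^t)$ and $(X^t,V^t)$ determine each other linearly. Put
$$\Omega=(H+RF)^{-1}R\Lambda=\frac{\sqrt d}K\big(I-aL+O(d)\big),\qquad \tilde V=(H+RF)^{-1}V=W+\Omega N.\tag{13}$$
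The matrix $\Omega$ is lower triangular, and $\tilde V^t$ is equivalent to $V^t$. Let
$$(c_t,\sigma_t)=\frac{(1,\Omega_{tt})}{\sqrt{1+\Omega_{tt}^2}},\qquad \xi_t=c_tW_t+\sigma_tN_t,\qquad\varepsilon_t=c_tN_t-\sigma_tW_t.$$
Knowing $(X^{t-1},V^t)$ is the same as knowing $(W^{t-1},N^{t-1},\xi_t)$. Given these, $\varepsilon_t$ is an invertible affine function of $X_t$, and under $Q$ it has law $\gamma$. Therefore
$$\delta_t:=D(P_{X_t|X^{t-1},\mathcal Y^t}\|Q_{X_t|X^{t-1},V^t})=\mathsf D(\varepsilon_t\mid X^{t-1},\mathcal Y^t).$$

The next four lemmas compare each term of (12) with $\sum_t\delta_t$. The first three hold for small $d$.

**Lemma 2.** $\sum_tv_t\le Cd\sum_t\delta_t$.

**Lemma 3.** $\sum_t\delta_t\le(1+C\sqrt d)A$.

**Lemma 4.** *Let $\eta=\|\Pi\|^2/(1+\|\Pi\|^2)=d+O(d^2)$, and let $W'\sim\gamma$ be independent of everything else. Then*
$$G\le\sum_t\mathsf D\big(\sqrt\eta\,N_t+\sqrt{1-\eta}\,W'\mid X^t,\mathcal Y^{t-1}\big).$$

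**Lemma 5.** *Fix $\kappa\in(0,1)$ and $C_0\ge1$. Let $\eta/C_0\le\sigma^2\le C_0\eta$ and $c=\sqrt{1-\sigma^2}$. For any real pair $(W,N)$ with $W\sim\gamma$, and an independent $W'\sim\gamma$, put*
$$\delta=\mathsf D(cN-\sigma W\mid cW+\sigma N),\qquad g=\mathsf D\big(\sqrt\eta\,N+\sqrt{1-\eta}\,W'\mid W\big).$$
*As $\eta\to0$, uniformly in $\sigma$ and in the law of the pair,*
$$g\le(e^\kappa-1+o(1))\,\delta+e^{-(\kappa-o(1))/\eta}.\tag{14}$$
*If the pair is jointly Gaussian, then $g\le\delta/2$ for small $\eta$.*

Apply Lemma 5 to $(W_t,N_t)$, conditionally on $(X^{t-1},\mathcal Y^{t-1})$. Its hypothesis holds because $\sigma_t^2=d/K^2+O(d^2)$. By convexity, the average of the resulting $\delta$ is at most $\delta_t$. Combining this with (11), (12) and Lemmas 2–4 gives
$$J(P)-J(Q)\ge(2-e^\kappa-o(1))\sum_t\delta_t-Te^{-(\kappa-o(1))/d}.$$
Choose $\kappa\in(\beta\log2,\log2)$. The coefficient of the sum is then positive, and Lemma 2 gives (8).

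For a Gaussian design, the last assertion of Lemma 5 gives instead
$$J(P)-J(Q)\ge(\tfrac12-o(1))\sum_t\delta_t\ge0.$$
Hence $J_G=J(Q)$. ∎

### D. Proof of Lemma 2

Set $v_0=0$. The conditional independences in (2) give
$$\begin{aligned}I(X_t;V^t\mid X^{t-1},Y^t)&\le I(X_t,Y_t;V^{t-1}\mid X^{t-1},Y^{t-1})\\&=I(X_t;V^{t-1}\mid X^{t-1},Y^{t-1})\le v_{t-1}/2.\end{aligned}$$
The last step is the capacity bound for the Gaussian channel (1).

Let $\bar V^t$ be a conditionally independent copy of $V^t$ given $(X^t,Y^t)$. Let $\bar\varepsilon_t$ be $\varepsilon_t$ evaluated at $(X^t,\bar V^t)$, and let $\mathcal F=(X^{t-1},Y^t,V^t,\bar V^t)$. Then
$$\begin{aligned}\mathsf D(\varepsilon_t\mid\mathcal F)&=\delta_t+I(X_t;\bar V^t\mid X^{t-1},Y^t,V^t)\\&\le\delta_t+I(X_t;\bar V^t\mid X^{t-1},Y^t)\le\delta_t+v_{t-1}/2.\end{aligned}$$
The same bound holds for $\bar\varepsilon_t$, by symmetry.

The difference $\varepsilon_t-\bar\varepsilon_t$ is linear in $V^t-\bar V^t$. It therefore equals $\mathbb E[\varepsilon_t|\mathcal F]-\mathbb E[\bar\varepsilon_t|\mathcal F]$. By (F1),
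$$s_t:=\mathbb E\operatorname{Var}(\varepsilon_t\mid X^t,Y^t)=\tfrac12\mathbb E(\varepsilon_t-\bar\varepsilon_t)^2\le4\delta_t+2v_{t-1}.$$

Up to causal linear functions of $X$, we have $N=\Pi^{-1}V$ and $W=-LV$. In the same sense,
$$V=B\varepsilon,\qquad B=\big(\operatorname{diag}(c_t)\Pi^{-1}+\operatorname{diag}(\sigma_t)L\big)^{-1}=O(\sqrt d),$$
and $B$ is lower triangular. Hence $\sqrt{v_t}\le\sum_{u\le t}|B_{tu}|\sqrt{s_u}$, and
$$\sum_tv_t\le Cd\sum_t(4\delta_t+2v_{t-1}).$$
For small $d$, the last sum is absorbed into the left side. ∎

### E. Proof of Lemma 3

*Step 1: reduction to a scalar statistic.* Put $p_t=\sum_{u<t}\Omega_{tu}N_u$. For $t\ge2$ define
$$D_t^-=D(P_{p_t|\mathcal Y^{t-1}}\|Q_{p_t|V^{t-1}}),\qquad D_t^+=D(P_{p_t|\mathcal Y^t}\|Q_{p_t|V^t}).$$
Since $\tilde V_t=p_t+W_t+\Omega_{tt}N_t$, we have $Q_{X^{t-1}|p_t,V^t}=Q_{X^{t-1}|p_t,V^{t-1}}$. The chain rule and convexity give
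$$A_t-\delta_t=D(P_{X^{t-1}|\mathcal Y^t}\|Q_{X^{t-1}|V^t})\ge D_t^++A_{t-1}-D_t^-.$$
As $A_1=\delta_1$, it follows that
$$\sum_t\delta_t\le A+\sum_{t\ge2}(D_t^--D_t^+).\tag{15}$$

*Step 2: a scalar estimate.* Let $\zeta,\mu$ be square integrable, with $\mu$ measurable with respect to $\mathcal F$ and $\mathsf D(\zeta\mid\mathcal F)<\infty$. For $s\ge0$ and $0<\tau\le1/4$, put
$$\alpha^2=\mathbb E\,\mathcal W^2(P_{\zeta|\mathcal F}*\gamma_{1/2},\gamma_{3/2}),\qquad\chi=\mathcal W(P_\mu*\gamma_\tau,\gamma_{s+\tau}).$$
We claim that
$$D(P_{\mu+\zeta}\|\gamma_{1+s})-\mathsf D(\zeta\mid\mathcal F)\le C(\sqrt\tau\,\alpha^2+\alpha\chi+\chi^2).\tag{16}$$
The proof is a three-step version of Föllmer's drift construction; see [14].

Let $\theta=1/2-\tau$. Given $(\zeta,\mathcal F)$, draw $(n_1,n_2,n_3)$ from $\gamma_\tau\otimes\gamma_\theta\otimes\gamma_{1/2}$ conditioned to have sum $\zeta$. The chain rule splits $\mathsf D(\zeta\mid\mathcal F)$ as $D_1+D_2+D_3$. Here $D_i$ is the divergence of $n_i$ from its Gaussian factor, given $\mathcal F$ and the preceding $n_j$.

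The variable $2(n_1+n_2)$ is $\zeta$ plus an independent standard Gaussian. The law of $n_1$ given $(n_1+n_2,\mathcal F)$ is the same as under the Gaussian product. So (F2) gives
$$D_1+D_2=D(P_{\zeta|\mathcal F}*\gamma\,\|\,\gamma_2)\le\alpha^2.$$

By (F1) and the triangle inequality, $\mathcal W(P_{\mu+n_1},\gamma_{s+\tau})\le\chi+\sqrt{2\tau}\,\alpha$. Take $B\sim\gamma_{s+\tau}$ optimally coupled to $\mu+n_1$, and independent of everything else given $\mu+n_1$. Put $u=\mu+n_1-B$, so that
$$\mu+\zeta=B+(n_2+u)+n_3.$$
Data processing, the chain rule and convexity yield
$$\begin{aligned}D(P_{\mu+\zeta}\|\gamma_{1+s})&\le D(P_{n_2+u|\mathcal F,n_1,B}\|\gamma_\theta)+D_3\\&=D_2+\frac{\mathbb E\big[u\,\mathbb E[n_2|\mathcal F,n_1]\big]}\theta+\frac{\mathbb Eu^2}{2\theta}+D_3\\&\le D_2+D_3+3\alpha\|u\|_2+2\|u\|_2^2.\end{aligned}$$
The last line uses (F1) and $\theta\ge1/4$. Since $\|u\|_2\le\chi+\sqrt{2\tau}\,\alpha$, this proves (16).

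*Step 3: application.* Factor $I+\Omega\Omega^\top=\Phi\Phi^\top$ with $\Phi$ lower triangular. Then $\nu=\Phi^{-1}\tilde V$ is the normalized innovation sequence of $\tilde V$ under $Q$. Define $\varsigma_t,\zeta_t,\rho_t$ by
$$\varsigma_t^2=\operatorname{Var}_Q(p_t|V^t),\quad \varsigma_t\zeta_t=p_t-\mathbb E_Q[p_t|V^t],\quad\varsigma_t\rho_t\nu_t=\mathbb E_Q[p_t|V^t]-\mathbb E_Q[p_t|V^{t-1}].$$
Let $\Omega_t$ be the leading $t\times t$ block of $\Omega$. Gaussian regression gives
$$N^t-\mathbb E_Q[N^t|V^t]=(I+\Omega_t^\top\Omega_t)^{-1}(N^t-\Omega_t^\top W^t).\tag{17}$$
Its covariance under $Q$ is $(I+\Omega_t^\top\Omega_t)^{-1}\succeq I/2$. Thus $\varsigma_t^2\ge\frac12\operatorname{Var}_Q(p_t)$, which implies $|\rho_t|\le1$. By (13) and $a\ne0$, it also implies $\varsigma_t^2\ge\frac12\Omega_{t,t-1}^2\ge d/C$.

Apply (16) conditionally on $\mathcal Y^{t-1}$, with $\mathcal F=\mathcal Y^t$, $\zeta=\zeta_t$, $\mu=\rho_t\nu_t$ and $s=\rho_t^2$. Take $\tau$ to be a sufficiently large constant times $d$. The left side averages to $D_t^--D_t^+$. Let $\alpha_t^2$ and $\chi_t^2$ be the averages of $\alpha^2$ and $\chi^2$. We will show that
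$$\sum_t\alpha_t^2\le CA,\qquad\sum_t\chi_t^2\le CdA.\tag{18}$$
By Cauchy–Schwarz, (15), (16) and (18) prove the lemma.

Let $\Delta=N-\Omega^\top W$. Given $V$, it is an invertible affine function of $X$. Under $Q$, it is independent of $V$ and has covariance $I+\Omega^\top\Omega$. Hence $A=D(P_{\Delta|\mathcal Y}\|Q_\Delta)$. By (F1), on an enlarged probability space there is $\Delta^*\sim Q_\Delta$, independent of $\mathcal Y$, with
$$\mathbb E|\Delta-\Delta^*|^2\le4A.$$

By (17), $\zeta_t=\sum_{u\le t}\Xi_{tu}(N^t-\Omega_t^\top W^t)_u$ for deterministic coefficients $\Xi_{tu}$. Since $\Omega=O(\sqrt d)$ and $\varsigma_t^2\ge d/C$, they satisfy $|\Xi_{tu}|\le C\varrho^{t-u}$. Setting the other entries to zero gives a matrix with $\|\Xi\|\le C$.

The difference $(\Xi\Delta)_t-\zeta_t$ is linear in $W_{t+1},\dots,W_T$. It is therefore Gaussian and independent of $(X^t,\mathcal Y^t)$, with some variance $s_t=O(d)$. Given $\mathcal Y^t$, the variables $(\Xi\Delta)_t$ and $(\Xi\Delta^*)_t$ have laws $P_{\zeta_t|\mathcal Y^t}*\gamma_{s_t}$ and $\gamma_{1+s_t}$. Since $s_t\le1/2$, (F2) gives
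$$\sum_t\alpha_t^2\le\mathbb E|\Xi(\Delta-\Delta^*)|^2\le CA.$$

For the second bound in (18), use the identity
$$\nu-\Phi^{-1}\Omega\Delta=\Phi^\top W.$$
Let $\tau_t=O(d)$ be the variance of $(\Phi^{-1}\Omega\Delta^*)_t$. The variable $(\Phi^\top W)_t$ involves only $W_t,\dots,W_T$, so it is independent of $\mathcal Y^{t-1}$. Its law is $\gamma_{1+\tau_t}$, as evaluating the identity under $Q$ shows.

On the other hand, given $\mathcal Y^{t-1}$, the variable $(\nu-\Phi^{-1}\Omega\Delta^*)_t$ has law $P_{\nu_t|\mathcal Y^{t-1}}*\gamma_{\tau_t}$. Since $|\rho_t|\le1$ and $\tau\ge\tau_t$, (F2) gives
$$\sum_t\chi_t^2\le\mathbb E|\Phi^{-1}\Omega(\Delta-\Delta^*)|^2\le CdA.$$
This proves (18). ∎

### F. Proof of Lemma 4

By (4) and (9),
$$\big(I-L(I+FL)^{-1}F\big)Z=W+L\Pi N.\tag{19}$$
So $W+L\Pi N$ is a fixed invertible linear function of $X$.

Put $s=\|\Pi\|^2$ and $B=L\Pi/\sqrt s$. The matrix $B$ is a strictly lower triangular contraction. Realize the process noise as $W=BW'+W''$, where $W'\sim\mathcal N(0,I)$ and $W''\sim\mathcal N(0,I-BB^\top)$. Take these vectors independent of each other and of the masks' randomization.

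With $\hat N=\sqrt s\,N+W'$, the right side of (19) is $B\hat N+W''$. Under $Q$, the coordinates of $\hat N$ are independent with law $\gamma_{1+s}$, and they are independent of $W''$. Data processing, the chain rule and convexity give
$$G\le\sum_tD(P_{\hat N_t|\hat N^{t-1},W''}\|\gamma_{1+s})\le\sum_tD(P_{\hat N_t|\mathcal H_t}\|\gamma_{1+s}),$$
where $\mathcal H_t=(W'',W'_1,\dots,W'_{t-1},\mathcal Y^{t-1})$. Here we used that $\mathcal H_t$ determines $X^t$ and $\hat N^{t-1}$.

Given $\mathcal H_t$, the variable $N_t$ has law $P_{N_t|X^t,\mathcal Y^{t-1}}$, and $W'_t$ is an independent standard Gaussian. Dividing $\hat N_t$ by $\sqrt{1+s}$ completes the proof. ∎

### G. Proof of Lemma 5

We may assume $\delta<\infty$. Replacing $N$ by $-N$ if necessary, we may also assume $\sigma>0$. Put
$$\xi=cW+\sigma N,\quad\varepsilon=cN-\sigma W,\quad\bar\delta=\delta+e^{-1/\eta},\quad x_0=2/\sqrt\eta.$$
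Note that $\sigma x_0\le C$. Unmarked function norms are those of $L^2(\gamma)$.

Let $P$ be the law of $(\xi,\varepsilon)$, let $\tilde P=P_\xi\otimes\gamma$, and let $\ell=dP/d\tilde P$. With $\psi(\ell)=\ell\log\ell-\ell+1$, we have $\int\psi(\ell)\,d\tilde P=\delta$. Young's inequality $u\ell\le\psi(\ell)+e^u-1$ gives
$$\int u\,dP\le\delta+\int(e^u-1)\,d\tilde P.\tag{20}$$

*Step 1: removing an exceptional event.* Partition $\mathbb R$ into cells of length $\sigma$. Call a cell *central* if it lies in $[-x_0,x_0]$.

If $\xi$ lies in a central cell $\mathcal I$ and $|\varepsilon|\le1$, then $W=c\xi-\sigma\varepsilon$ is within $C\sigma$ of $\mathcal I$. On that neighborhood, $\varphi$ varies by a bounded factor. Since $W\sim\gamma$, there is a constant $C_1\ge1$ with
$$P(\xi\in\mathcal I,\ |\varepsilon|\le1)\le C_1\gamma(\mathcal I).$$

Let $B$ be the union of the noncentral cells and of the central cells with $P_\xi(\mathcal I)>4C_1\gamma(\mathcal I)$. On a noncentral cell, $|\varepsilon|\le1$ forces $|W|\ge cx_0-2\sigma$. Hence
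$$P(\xi\in B,\ |\varepsilon|\le1)\le\tfrac14P_\xi(B)+e^{-1/\eta}.$$
By (20) with $u=-\mathbf 1\{\xi\in B,|\varepsilon|\le1\}$, the left side is at least $0.4P_\xi(B)-\delta$. Also $\gamma(B)\le P_\xi(B)+e^{-1/\eta}$. Therefore
$$P_\xi(B)+\gamma(B)\le C\bar\delta.\tag{21}$$

Define the exceptional event
$$\mathcal B=\{\xi\in B\}\cup\{\log\ell>2+\varepsilon^2/16\}.$$
For the first set, use (20) with $u=\frac14\varepsilon^2\mathbf 1\{\xi\in B\}$. On the second set, $\psi(\ell)\ge\ell(1+\varepsilon^2/16)$. Together with (21), these give $\mathbb E[1+\varepsilon^2;\mathcal B]\le C\bar\delta$. Writing $cN=\varepsilon+\sigma W$ and splitting at $|W|=x_0$, we obtain
$$\mathbb E[1+N^2;\mathcal B]\le C\bar\delta.\tag{22}$$

*Step 2: comparison with a Gaussian mixture.* Let $\pi$ equal $P_\xi$ off $B$ and $\gamma$ on $B$, and put $P^0=\pi\otimes\gamma$. The total mass of $\pi$ is at most $2$. The measure $\pi(dz)/\varphi(z)$ gives mass at most $C\sigma$ to every cell.

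Write $(x,n)$ for the values of $(W,N)$. Rotation invariance of the Gaussian density gives
$$P^0(dx,dn)=\gamma(dx)\,\varphi(n)\,\lambda_x(dn),$$
where $\lambda_x$ is the image of $\pi(dz)/(\sigma\varphi(z))$ under $z\mapsto(z-cx)/\sigma$. Each $\lambda_x$ gives mass at most $C$ to every unit interval.

The restriction of $P$ to $\mathcal B^c$ is $(1+s)P^0$, where $s=\ell-1$ on $\mathcal B^c$ and $s=-1$ on $\mathcal B$. For $\xi\notin B$, the identity $c\varepsilon=n-\sigma\xi$ gives $\varepsilon^2\le2n^2+C$. Moreover, $(\ell-1)^2\le2\max(1,\ell)\psi(\ell)$, and $\psi(\ell)\ge1$ when $\ell>e^2$. With (21), these facts yield
$$1+s\le Ce^{n^2/8},\qquad\int s^2e^{-n^2/8}\,dP^0\le C\bar\delta.$$

Let $\mu_x=(1+s)\varphi\lambda_x$. This is the nonexceptional part of the law of $N$ given $W=x$. Put
$$m_k(x)=\int h_k\,d\mu_x,\qquad f_k(x)=\int h_k\varphi\,d\lambda_x.$$
By (F3) and Cauchy–Schwarz,
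$$m_k(x)^2\le C3^k,\qquad\|m_k-f_k\|^2\le C3^k\bar\delta.\tag{23}$$
Also, $0\le m_0\le1$ almost everywhere, and $\int(1-m_0)\,d\gamma=P(\mathcal B)$. Hence $f:=f_0$ satisfies
$$\|f-1\|^2\le C\bar\delta.\tag{24}$$

*Step 3: bounding $g$ by Hermite coefficients.* For a finite measure $\mu$, let $\mathcal D(\mu)$ be its mass times the divergence from $\gamma$ of $\sqrt\eta\,n+\sqrt{1-\eta}\,W'$, where $n$ is drawn from the normalized $\mu$. By convexity, $\mathcal D$ is subadditive and
$$\mathcal D(\mu)\le\eta\int(1+n^2)\,d\mu.$$
By (22), the exceptional part thus contributes at most $C\eta\bar\delta$ to $g$.

The set where $m_0<1-\sqrt\eta$ has $\gamma$-measure at most $C\bar\delta/\sqrt\eta$. Since $\mathcal D(\mu_x)\le C\eta$, this set contributes at most $C\sqrt\eta\,\bar\delta$.

For any other $x$, the smoothed and normalized $\mu_x$ has density $1+u$ relative to $\gamma$, where
$$u=\sum_{k\ge1}\eta^{k/2}\frac{m_k(x)}{m_0(x)}h_k.$$
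We have $\psi(1+u)\le\frac12u^2+\frac12|u|^3$. By (F3) and Hölder's inequality,
$$\|u\|_3^2\le\sum_{k\ge1}(2\eta)^k\frac{m_k^2}{m_0^2}\le\|u\|^{3/2}\Big(\sum_{k\ge1}(16\eta)^k\frac{m_k^2}{m_0^2}\Big)^{1/4}.$$
By (23), both $\|u\|^2$ and the last sum are $O(\eta)$. So $\|u\|_3^3\le o(1)\|u\|^2$, uniformly in $x$.

Now integrate over $x$. By (23), $\sum_{k\ge1}\eta^k\|m_k-f_k\|^2\le C\eta\bar\delta$, so we may replace $m_k$ by $f_k$. The result is
$$g\le\frac{1+o(1)}2\sum_{k\ge1}\eta^k\|f_k\|^2+o(1)\,\bar\delta.\tag{25}$$

Let $\pi_j=\int h_j\,d\pi$. The Hermite addition formula is
$$h_j(cx+\sigma n)=\sum_k\tbinom jk^{1/2}c^{j-k}\sigma^kh_{j-k}(x)h_k(n).$$
It shows that integrating $h_i(W)h_k(N)$ over $\varepsilon\sim\gamma$, at fixed $\xi$, gives $\binom{i+k}k^{1/2}c^i\sigma^kh_{i+k}(\xi)$. Hence
$$\int f_kh_i\,d\gamma=\tbinom{i+k}k^{1/2}c^i\sigma^k\pi_{i+k}.$$
In particular $f=\sum_jc^j\pi_jh_j$, and
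$$\sum_{k\ge1}\eta^k\|f_k\|^2=\sum_j\pi_j^2\big[(c^2+\eta\sigma^2)^j-c^{2j}\big].\tag{26}$$

*Step 4: the price of oscillation.* Put $\tau=\sigma^3$. We claim that
$$\mathcal E:=\sum_jc^{2j}\pi_j^2(1-e^{-\tau j})\le(2+o(1))\,\bar\delta.\tag{27}$$
The formula
$$f(x)=\int\frac1\sigma\,\varphi\Big(\frac{z-cx}\sigma\Big)\frac{\pi(dz)}{\varphi(z)}\tag{28}$$
shows that $0\le f\le C$ and $|f'|\le C/\sigma$. Define
$$\bar f(x)=\mathbb Ef\big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,W'\big),\qquad \phi=(f-\bar f)\mathbf 1_{[-x_0,x_0]}.$$
Passing from $f$ to $\bar f$ multiplies the $j$th Hermite coefficient by $e^{-\tau j}$. The derivative bound gives
$$\|\phi\|_\infty\le C(\tau x_0+\sqrt\tau)/\sigma=o(1).$$
Since $\gamma\{|x|>x_0\}\le2e^{-2/\eta}$, we have
$$\int\phi\,d\gamma=o(\bar\delta),\qquad\int\phi f\,d\gamma=\mathcal E+o(\bar\delta).$$
Also $\|\phi\|^2\le\mathcal E\le\|f-1\|^2\le C\bar\delta$, by (24). Therefore
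$$\int\phi^2f\,d\gamma\le\|\phi\|^2+\|\phi\|_\infty\|\phi\|\,\|f-1\|\le\mathcal E+o(\bar\delta).$$

Apply (20) with $u=-\phi(W)$. Its left side is $o(\bar\delta)$, because $W\sim\gamma$ under $P$. By (21), replacing $\tilde P$ by $P^0$ changes its right side by $o(\bar\delta)$. Hence
$$0\le\delta+\int(e^{-\phi}-1)f\,d\gamma+o(\bar\delta)\le\delta-\mathcal E+\tfrac12\mathcal E+o(\bar\delta).$$
This proves (27).

*Step 5: splitting the spectrum.* Let $j_*=\kappa c^2/(\eta\sigma^2)$, and note that $\tau j_*\to\infty$. For $j\le j_*$, convexity of $e^x$ and concavity of $1-e^{-x}$ give
$$\Big(1+\frac{\eta\sigma^2}{c^2}\Big)^j-1\le(e^\kappa-1)\frac j{j_*}\le(e^\kappa-1)\frac{1-e^{-\tau j}}{1-e^{-\tau j_*}}.$$
So the terms of (26) with $j\le j_*$ sum to at most $(e^\kappa-1+o(1))\mathcal E$.

For the other terms, consider (28) with $(c,\sigma)$ replaced by $(\sqrt{1-\sigma^4},\sigma^2)$ and the same $\pi$. This nonnegative function is at most $C/\sigma$, and its $\gamma$-integral is at most $2$. Parseval's identity gives $\sum_j\pi_j^2(1-\sigma^4)^j\le C/\sigma$. The terms of (26) with $j>j_*$ therefore sum to at most
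$$\frac C\sigma\Big(\frac{1-(1-\eta)\sigma^2}{1-\sigma^4}\Big)^{j_*}=e^{-(\kappa-o(1))/\eta}.$$
Combining these bounds with (25) and (27), and using $\kappa<1$, proves (14).

*Step 6: Gaussian pairs.* If $\delta\ge1$, then (14) with $\kappa=1/4$ gives $g\le\delta/2$ for small $\eta$.

If $\delta<1$, then (F1) couples $\varepsilon$, within $\sqrt{2\delta}$ in $L^2$, to a standard Gaussian independent of $\xi$. The variable $c\xi=W+\sigma\varepsilon$ is bounded in $L^2$. So $\mathbb E\varepsilon$, $\mathbb E[\varepsilon\xi]$ and $\mathbb E\varepsilon^2-1$ are all $O(\sqrt\delta)$.

It follows that $\mathbb E[\varepsilon W]=-\sigma+O(\sqrt\delta)$. From $cN=\varepsilon+\sigma W$, the quantities $\mathbb EN$, $\mathbb E[NW]$ and $\mathbb EN^2-1$ are then also $O(\sqrt\delta)$.

Thus, given $W$, the variable $N$ is Gaussian with variance $1+O(\sqrt\delta)$, and its conditional mean has $L^2$ norm $O(\sqrt\delta)$. The formula for the divergence between Gaussian laws gives $g=O(\eta\delta)$. ∎

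### H. Proof of Proposition 3

The upper bound follows from Proposition 2.

For the lower bound, apply Proposition 1 to $Q$, whose uplink is $Y=\Pi^{-1}V$. For $t<T$, equation (19) shows that $W_{t+1}+(\Pi N)_t$ is a function of $X$. Therefore
$$\eta_t\ge\frac{\Pi_{tt}^2}{1+\|\Pi\|^2}\ge d-Cd^2.$$
So $1/\eta_t\le1/d+C$, and each of these $T-1\ge T/2$ times gains at least $d^32^{-1/d}/C$. Since $J(Q)=J_G$, the claim follows. ∎

## V. Future Work

Proposition 3 fixes the exponent of the gain but not its prefactor. The size of the gain for moderate $\lambda$, where Proposition 1 gives only a lower estimate, is also open. Our improving mask uses phases that vary with time, and we have not shown that a time-invariant mask attains the same exponent. Finally, Lemma 5 is one-dimensional, and an extension to multivariable plants would have to account for ripples in several directions at once.
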